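# Selecting among arbitrary trend estimators under Gaussian long-range dependence: the price of an unknown spectrum

Claude

*Autonomous unpublished manuscript*

## Summary

An arbitrary trend is observed in stationary Gaussian noise with spectral density $|\sin(\lambda/2)|^{\alpha-1}e^{\psi(\lambda)}$. The exponent $\alpha\le1$ is unknown but has a known positive lower bound, and $\psi$ is an unknown member of a given Hölder ball of order $\beta\ge1$. We construct an iterative procedure that selects among, or combines, any finite list of trend estimators. Let $r$ be the smallest mean squared loss on the list when slight extra noise is added to the data. Provided that $r$ is below an inverse polylogarithmic threshold, the loss of the combined estimator exceeds $r$, with high probability, by at most $r^{(2\beta+1)/(\beta+1)}+n^{-\alpha}+n^{-2\beta/(2\beta+1)}$, up to logarithmic factors. The first two terms are shown to be unavoidable. The result gives asymptotically optimal bandwidth selection without smoothness conditions on the trend. For analytic $\psi$, it also shows that the minimax risk over any bounded star-shaped class of trends is asymptotically the same, constant included, as when the spectrum is known. Both consequences require the optimal risk to be polynomially small and polynomially larger than the remainder terms.

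*Some key words:* Aggregation; Bandwidth selection; Long memory; Minimax risk; Oracle inequality.

## 1. Introduction

Suppose that a series is observed as

$$x_i=g_i+\varepsilon_i\quad(i=1,\ldots,n),\tag{1}$$

where $g=(g_1,\ldots,g_n)$ is an unknown trend and $\{\varepsilon_i\}$ is stationary with mean zero. Nonparametric estimators of $g$ have to be tuned, and the right tuning depends on the correlation of the errors. When the autocovariances decay like $k^{-\alpha}$ with $0<\alpha<1$, even the order of the optimal kernel bandwidth depends on $\alpha$ (Hall & Hart, 1990).

The difficulty is circular: the error spectrum is needed to choose the smoother, and a smoother is needed to estimate the spectrum. Ray & Tsay (1997), extending Herrmann, Gasser & Kneip (1992), alternate between the two tasks. They point out that residual correlations have a bias that depends on the kernel and on the signal-to-noise ratio, and they report that an oversmoothed start can make the bandwidth grow at every step.

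Related work exploits the structure of the trend or of the estimator. Hall, Lahiri & Polzehl (1995) and Beran & Feng (2002) obtain asymptotically optimal bandwidths for smooth trends. Robinson (1997) and Hurvich, Lang & Soulier (2005) estimate the memory parameter beneath a smooth trend. Wang (1996), Johnstone & Silverman (1997) and Beran & Shumeyko (2012) study wavelet estimators. Caron, Dedecker & Michel (2021) and Caron Parte, Dedecker & Michel (2026) allow an arbitrary trend and prove oracle inequalities for least squares estimators. Their leading constants exceed one and their penalties depend on the error covariance; fully data-driven versions are assessed by simulation.

If the covariance is known, arbitrary estimators can be compared by adding and subtracting artificial Gaussian noise (Nemirovski, 2000; Leiner et al., 2025). Dharamshi et al. (2024) show that no such split into independent parts exists when the covariance is unrestricted and unknown. For independent errors of unknown variance, Baraud, Giraud & Huet (2014) select among arbitrary estimators, with a bound that involves their approximation by linear spaces. Closest in spirit to our work are Tachella, Davies & Jacques (2024), who consider denoisers learned from an unlimited sample of noisy signals. They show that an unknown white-noise level can be handled at a cost of the order of the squared Bayes risk, and they treat correlated noise through the autocovariances of the score.

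Here we ask what the circularity costs when there is a single series, the errors are Gaussian with unknown long memory, and neither the trend nor the estimators have any structure. If some estimator on the list has small loss $r$, the cost of not knowing the spectrum is, apart from logarithms and remainders that do not depend on the trend, of order

$$r^{\kappa},\qquad \kappa=(2\beta+1)/(\beta+1),$$

where $\beta\ge1$ is the smoothness of the short-memory part of the spectrum. The exponent is sharp, exceeds one and does not involve $\alpha$.

Section 2 describes the procedure, and § 3 gives the upper and lower bounds. Section 4 applies them to bandwidth selection and to minimax estimation. The Appendix contains all proofs. The results are theoretical: the procedure searches a large finite set of spectra, and no claim is made about its speed or its performance in small samples.

## 2. Iterative selection of a trend estimator

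### 2·1. *The error model*

For vectors in $\mathbb R^n$ put $\langle y,y'\rangle=n^{-1}y^{\rm T}y'$ and $\|y\|^2=\langle y,y\rangle$. We write $\int\phi$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}\phi(\lambda)\,d\lambda$, with the same normalisation over subsets. For even integrable $\phi$, let $T(\phi)$ be the $n\times n$ matrix with entries $\int\phi(\lambda)\cos\{(i-j)\lambda\}$. The periodogram $I_y(\lambda)=n^{-1}|\sum_k y_ke^{{\rm i}k\lambda}|^2$ satisfies $\langle y,T(\phi)y\rangle=\int\phi I_y$. The spectral density $f$ is normalised so that ${\rm cov}(\varepsilon)=T(f)$. Throughout, $L=\log n$ and $w(\lambda)=|\sin(\lambda/2)|$.

Fix $0<\alpha_{\min}<1$, $\beta\ge1$ and $M>0$, and let $p$ be the largest integer strictly below $\beta$. The class $\mathcal F$ consists of the densities

$$f=w^{\alpha-1}e^{\psi},\qquad \alpha_{\min}\le\alpha\le1,\tag{2}$$

where $\psi$ is even and $2\pi$-periodic, its derivatives of orders $0,\ldots,p$ are bounded in modulus by $M$, and $|\psi^{(p)}(\lambda)-\psi^{(p)}(\lambda')|\le M|\lambda-\lambda'|^{\beta-p}$. The case $\alpha=1$ is short memory. Primes label other members of the class, so that $f'$ has components $\alpha'$ and $\psi'$.

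Let $m=\lfloor n^{1/(2\beta+1)}\rfloor$. Choose a finite set $\mathcal F_n\subset\mathcal F$ such that every $f\in\mathcal F$ has a neighbour $f^\circ\in\mathcal F_n$ with $|\alpha^\circ-\alpha|\le m^{-\beta}$ and $\sup|\psi^\circ-\psi|\le m^{-\beta}$. The Hölder ball has uniform $\epsilon$-entropy $O(\epsilon^{-1/\beta})$ (Kolmogorov & Tikhomirov, 1961), so we can and do take $\log|\mathcal F_n|=O(m)$.

### 2·2. *Validation by added noise*

Generate $z\sim N\{0,T(\tau)\}$ independently of $x$ and put $v=T(\tau)^{-1}z$. Then $\zeta=\varepsilon-T(f)v$ is uncorrelated with $\varepsilon+z$. With Gaussian errors and known $f$, estimators computed from $x+z$ can therefore be validated against the independent series $x-T(f)v=g+\zeta$. If a working density $f'$ replaces $f$, the validation series becomes

$$x'=x-T(f')v=g+\zeta+b,\qquad b=T(f-f')v.\tag{3}$$

The density $\tau$ should be small relative to $f$ but have nearly the same pole. As $\alpha$ is unknown, we use a nested family. Fix $0<\eta\le1$, for example $\eta=1/L$. Put $j(\alpha)=\lfloor(1-\alpha)L\rfloor$ and

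$$\tau_j=\eta w^{-j/L}\quad\{j=0,\ldots,j(\alpha_{\min})\}.$$

Generate $z_0\sim N(0,\eta I)$ and increments $z_j-z_{j-1}\sim N\{0,T(\tau_j-\tau_{j-1})\}$, independently of each other and of $x$. Given estimators $\delta_1,\ldots,\delta_N$, we call $\delta_k(x+z_j)$ a *fit of level $j$*. Our benchmark is

$$r=\min_k\|\delta_k(x+z_{j^*})-g\|^2,\qquad j^*=j(\alpha).\tag{4}$$

Since $\tau_{j^*}\le e^M\eta f$, this is the best loss on the list when the error spectrum is inflated by a factor of at most $1+e^M\eta$. The inflation plays the part of the reduced training sample in ordinary crossvalidation.

### 2·3. *A corrected residual periodogram*

The residual periodogram of a fit with loss $r$ can be in error by order $r^{1/2}$, as the fit $g+r^{1/2}\varepsilon$ shows. We use instead

$$I_{x'-\mu}-I_{x-x'},$$

where $\mu$ is the current fit. Put $e=\mu-g$. For any symmetric matrix $A$, direct expansion gives

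$$\begin{aligned}\langle x'-\mu,A(x'-\mu)\rangle-\langle x-x',A(x-x')\rangle={}&\langle\varepsilon,A\varepsilon\rangle-2\langle T(f)v,A\varepsilon\rangle+2\langle b,A\varepsilon\rangle-2\langle\zeta,Ae\rangle\\&+\langle e,Ae\rangle-2\langle b,Ae\rangle.\end{aligned}\tag{5}$$

For fixed $f'$ and a fixed estimator, the second, third and fourth terms on the right are conditionally centred normal variables. The last two terms are quadratic in the errors $e$ and $b$. Thus the first-order bias disappears, whatever estimator produced $\mu$.

### 2·4. *Algorithm*

Put $\Lambda=\eta^{-1}\log(nN)$, $q=\lfloor n^{1/3}\rfloor$ and $t=\Lambda^2m^{-\beta}$. Define the frequency bands $B_i=\{\lambda:\pi i/m\le|\lambda|\le\pi(i+1)/m\}$ for $i=0,\ldots,m-1$. Ties are broken by any fixed rule.

*Step* 1. Compute the fits of all levels.

*Step* 2. For each fit $\mu$, regress $z_0/\eta$ by least squares on the vectors $T(\cos l\lambda)(x+z_0-\mu)$ $(l=0,\ldots,q)$. Let $\hat\sigma$ be the fitted vector from the regression with the smallest residual sum of squares. Let $f_0$, with exponent $\tilde\alpha$, minimise over $f'\in\mathcal F_n$

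$$\max_{0\le l\le q}\Big|\int\cos(l\lambda)\{I_{\hat\sigma}-1/(f'+\eta)\}\Big|.$$

*Step* 3. Put $\hat\jmath=\max\{j(\tilde\alpha)-1,0\}$ and $v=T(\tau_{\hat\jmath})^{-1}z_{\hat\jmath}$. Retain the fits with levels between $\hat\jmath$ and $\hat\jmath+2$, and the densities in $\mathcal F_n$ with $|\alpha'-\tilde\alpha|\le2/L$. Set $s=0$.

*Step* 4. Put $x^{(s)}=x-T(f_s)v$, and let $\mu_s$ be the retained fit nearest to $x^{(s)}$. If $s=S=\lceil2L\rceil$, go to Step 6.

*Step* 5. Compute $Q_i=\int_{B_i}(I_{x^{(s)}-\mu_s}-I_{x-x^{(s)}})$. Let $f_{s+1}$ be the retained density $f'$ that minimises

$$\sum_{i=1}^{m-1}\Big(\Big|Q_i-\int_{B_i}f'\Big|-t\int_{B_i}f_0\Big)_+.$$

Increase $s$ by one and return to Step 4.

*Step* 6. The selected estimator is $\hat\mu=\mu_S$. The combined estimator is $\hat g=\sum\hat\omega_\mu\mu$, where $\hat\omega$ minimises, over probability vectors on the retained fits,

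$$\Psi(\omega)=\Big\|x^{(S)}-\sum\omega_\mu\mu\Big\|^2+\sum\omega_\mu\|x^{(S)}-\mu\|^2.$$

Step 2 uses denoising score matching (Vincent, 2011), and adapts to a single series the use of score autocovariances by Tachella et al. (2024). It supplies a starting value without our knowing which fit is good. Step 6 is the $Q$-aggregation of Dai, Rigollet & Zhang (2012).

## 3. Asymptotic results

Two assumptions are needed. Neither restricts $g$, which may be any vector in $\mathbb R^n$.

*Assumption* 1. The errors are stationary and Gaussian, with mean zero and spectral density $f\in\mathcal F$. The constants $\alpha_{\min}$, $\beta\ge1$ and $M$ are known.

*Assumption* 2. The estimators $\delta_1,\ldots,\delta_N$ are measurable maps from $\mathbb R^n$ to $\mathbb R^n$. They may use auxiliary randomisation independent of $\varepsilon$ and the $z_j$.

In this section, $c$, $C$, $C_0$ and $n_0$ are positive constants that depend only on $\alpha_{\min}$, $\beta$ and $M$, and all statements are for $n\ge n_0$. *With high probability* means outside an event of probability at most $C/n$. The upper bounds apply when the list contains a moderately good estimator, in the sense that

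$$r+n^{-1}\le\Lambda^{-C_0},\tag{6}$$

where $C_0$ is sufficiently large. We measure the error in a density by

$$D(f')=\int_{|\lambda|\ge1/n}f\log^2(f'/f),$$

and we put $\Omega=r^\kappa+n^{-\alpha}+n^{-2\beta/(2\beta+1)}$.

**Proposition 1.** *Under Assumptions 1 and 2, with high probability, (6) implies $|\tilde\alpha-\alpha|\le1/L$ and $D(f_0)\le\Lambda^{-9}$.*

From such a starting value, the iteration reduces the error superlinearly until it reaches a floor.

**Proposition 2.** *Under Assumptions 1 and 2, with high probability, (6) implies that*

$$D(f_{s+1})\le C\Lambda^6\Omega+C\Lambda^4D(f_s)^\kappa$$

*for every $s<S$ with $D(f_s)\le\Lambda^{-9}$.*

The main result follows from these propositions.

**Theorem 1.** *Under Assumptions 1 and 2, for every $g\in\mathbb R^n$, with high probability, (6) implies*

$$\|\hat g-g\|^2\le r+C\Lambda^7\Omega,\qquad \|\hat\mu-g\|\le r^{1/2}+C(\Lambda^7\Omega)^{1/2}.\tag{7}$$

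If $f$ were known, the same proof with $b=0$ would give the remainder $C\Lambda n^{-\alpha}$. The next theorem shows that the additional term $r^\kappa$ is needed by every method, even if $\alpha$ is known and the estimators on the list are affine.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\alpha\in[\alpha_{\min},1]$, $\eta\le\frac14$ and $n^{-\alpha}\le R\le1$. There are affine estimators $\delta_1\equiv0$, $\delta_2$ and $\delta_3$ such that every estimator $\tilde g$, randomised or not, satisfies*

$$\sup\Big\{E\|\tilde g-g\|^2-\min_kE\|\delta_k(x+z_{j^*})-g\|^2\Big\}\ge c(R^\kappa+n^{-\alpha}).$$

*The supremum is over all $g$ with $\|g\|^2\le R$ and all $f\in\mathcal F$ with exponent $\alpha$.*

Here $r\le R$ always, because $\delta_1\equiv0$. Hence the first inequality in (7) is sharp up to powers of $\Lambda$ whenever $\alpha\le2\beta/(2\beta+1)$. For larger $\alpha$ the first two terms of $\Omega$ remain necessary, but we do not know whether the third is.

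*Remark.* If $\psi$ is only required to be continuous and bounded by $M$, the first part of the proof of Theorem 2 applies with $\beta=0$. It gives the lower bound $cR$ for $n^{-1/2}\le R\le1$. Some control of the smoothness of the spectrum is therefore necessary for leading constant one.

## 4. Two applications

Consider first linear smoothers $\delta_k(y)=H_ky$. The list may contain kernel estimators over a grid of bandwidths, with several kernels and boundary corrections, together with splines and series estimators. Write ${\rm ASE}_k=\|H_kx-g\|^2$ for the average squared error on the original data, and let $R_k$ be its expectation. Let $\hat k$ be the index of the estimator that produced $\hat\mu$.

**Corollary 1.** *Suppose that Assumption 1 holds. Fix $a,\epsilon>0$ and take $\eta=1/\log n$. Suppose that $N\le n^a$ and that the nonrandom matrices $H_k$ have operator norms at most $a$. Then*

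$${\rm ASE}_{\hat k}\big/\min_k{\rm ASE}_k\to1,\qquad R_{\hat k}\big/\min_kR_k\to1$$

*in probability, uniformly over all $f\in\mathcal F$ and $g\in\mathbb R^n$ such that*

$$n^\epsilon\{n^{-\alpha}+n^{-2\beta/(2\beta+1)}\}\le\min_kR_k\le n^{-\epsilon}.\tag{8}$$

No added noise appears in these benchmarks. The classical risk $n^{-4\alpha/(4+\alpha)}$ satisfies (8), for small $\epsilon$, whenever $\alpha<1$ and $\beta\ge2$. So does every slower polynomial rate, such as arises for trends with jumps or cusps, where plug-in formulae based on $g''$ are unavailable.

The second application concerns minimax risk. Let $\mathcal A$ be the class of densities (2) with $\psi(\lambda)=\sum_{l\ge0}c_l\cos l\lambda$ and $|c_l|\le Me^{-l/M}$. Every stationary invertible ARFIMA model with $0\le d<\frac12$ belongs to such a class. A set $\mathcal G$ is star-shaped if it contains the segments joining one of its points to all the others. The minimax risk with known spectrum is

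$$R(\mathcal G,f)=\inf_\delta\sup_{g\in\mathcal G}E\|\delta(x)-g\|^2.$$

**Theorem 3.** *Let the errors be stationary and Gaussian, with mean zero and $f\in\mathcal A$, and fix $\epsilon>0$. Let $\mathcal G_1,\ldots,\mathcal G_n$ be any star-shaped subsets of $\{g:\|g\|\le1\}$. There is a single randomised estimator $\bar g$, not depending on $f$, such that for $n\ge n_0$*

$$\sup_{g\in\mathcal G_l}E\|\bar g-g\|^2\le\Big(1+\frac C{\log n}\Big)R(\mathcal G_l,f)$$

*for all $l$ and all $f\in\mathcal A$ with $n^{\epsilon-\alpha}\le R(\mathcal G_l,f)\le n^{-\epsilon}$. Here $C$ and $n_0$ depend only on $\alpha_{\min}$, $M$ and $\epsilon$.*

The sets may be Hölder or Besov balls, or bounded classes of monotone, convex or piecewise smooth trends. Within the stated range of risks, the exact minimax constant is attained adaptively, whether or not its value is known.

## Appendix

### *Proofs*

Matrix inequalities are in the nonnegative definite order. Let $\Phi_n$ be the Fejér kernel, so that $\int\Phi_n=1$, $\Phi_n(u)\le C\min\{n,1/(nu^2)\}$ on $[-\pi,\pi]$, and $\Phi_n(u)\ge cn$ for $|u|\le1/n$. A centred vector with covariance $T(\phi)$ has expected periodogram $\Phi_n*\phi$. We write $\mu^*$ for a fit attaining (4).

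We use two standard Gaussian inequalities. First, let $y\sim N(0,\Gamma)$, $A\ge0$ and $A\Gamma A\le\rho A$. Then, with probability at least $1-2e^{-a}$,

$$|y^{\rm T}Ay-{\rm tr}(A\Gamma)|\le2\{a\rho\,{\rm tr}(A\Gamma)\}^{1/2}+2a\rho\tag{A1}$$

(Laurent & Massart, 2000, Lemma 1). In particular $\|y\|^2\le5aE\|y\|^2$ with that probability when $a\ge1$. Secondly, a 1-Lipschitz function $H$ of a standard normal vector satisfies

$${\rm var}(H)\le1,\qquad{\rm pr}(|H-EH|\ge a)\le2e^{-a^2/2}\tag{A2}$$

(Boucheron, Lugosi & Massart, 2013, Theorems 3.20 and 5.6).

We also use an elementary fact. If $\hat y$ is at least as near to $y+\xi$ as $y^*$ is, and $\langle\xi,\hat y-y^*\rangle\le\rho\|\hat y-y^*\|$ with $\rho\ge0$, then

$$\|\hat y-y\|\le\|y^*-y\|+2\rho.\tag{A3}$$

Indeed, $\|\hat y-y\|^2-\|y^*-y\|^2\le2\langle\xi,\hat y-y^*\rangle\le2\rho(\|\hat y-y\|+\|y^*-y\|)$.

**Lemma A1.** (i) *If $\tau>0$, then $T(\phi)T(\tau)^{-1}T(\phi)\le T(\phi^2/\tau)$ whenever these matrices are defined.*

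(ii) *We have $\|T(\phi)y\|^2\le\int\phi^2I_y$ and $\|T(\phi)y\|^2\le n(\int|\phi|I_y^{1/2})^2$.*

(iii) *For $\alpha_{\min}/2\le a\le1$, $T(w^{a-1})\le Cn^{1-a}I$.*

(iv) *Let $B=\{\lambda:\lambda_0\le|\lambda|\le\lambda_0+h\}\subset[-\pi,\pi]$ with $h\le\lambda_0$, and let $A=T(1_B)$. For $a$ as in* (iii), $AT(w^{a-1})A\le C\lambda_0^{a-1}A$.

*Proof.* For (i), the pointwise inequality between arithmetic and geometric means gives $2\langle y,T(\phi)y'\rangle-\langle y',T(\tau)y'\rangle\le\langle y,T(\phi^2/\tau)y\rangle$. Now maximise over $y'$.

The coordinates of $T(\phi)y$ are Fourier coefficients of $\phi(\lambda)\sum y_ke^{{\rm i}k\lambda}$. Bessel's inequality, and the bound of each coefficient by the $L_1$ norm, give (ii).

For (iii), split $\int w^{a-1}I_y$ at $|\lambda|=1/n$, and use $I_y\le n\|y\|^2$ and $\int I_y=\|y\|^2$.

For (iv), the frequencies $|\lambda|>\lambda_0/2$ contribute to $\int w^{a-1}I_{Ay}$ at most $C\lambda_0^{a-1}\|Ay\|^2\le C\lambda_0^{a-1}\langle y,Ay\rangle$. If $|\lambda|\le\lambda_0/2$ and $\lambda'\in B$, then $|\sum_ke^{{\rm i}k(\lambda-\lambda')}|\le C/\lambda_0$. The Cauchy–Schwarz inequality then gives $I_{Ay}(\lambda)\le Ch\lambda_0^{-2}\langle y,Ay\rangle$. These frequencies therefore contribute at most $Ch\lambda_0^{a-2}\langle y,Ay\rangle$, and $h\le\lambda_0$. □

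*Proof of Proposition* 1. Put $\xi=\varepsilon+z_0$, $\phi=1/(f+\eta)$ and $\sigma=T(f+\eta)^{-1}\xi$. The vector $\zeta_0=z_0/\eta-\sigma$ is uncorrelated with $\xi$ and has covariance at most $\eta^{-1}I$. It is therefore independent of the collection consisting of $\sigma$, the fits and the regressors in Step 2.

We first approximate $\sigma$. The function $\phi=w^{1-\alpha}/(e^\psi+\eta w^{1-\alpha})$ is bounded by $e^M$ and has total variation at most $C$. Its $l$th Fourier coefficient is therefore at most $C/|l|$ in modulus. Its Fejér mean $P$ of degree $q$ satisfies $0\le P\le e^M$ and $\int(P-\phi)^2\le C/q$. Splitting at $|\lambda|=1/q$, and then using the Cauchy–Schwarz inequality, we obtain

$$\int(P-\phi)^2/\phi\le Cq^{-\alpha},\qquad\int|P^2/\phi-\phi|\le Cq^{-\alpha/2}.$$

Let $\sigma^\circ=T(P)\xi$. Apart from the first and last $q$, its coordinates are those of a stationary series with spectral density $P^2/\phi$. Every coordinate has variance at most $Cq$. For $0\le l\le q$, the mean of the sample autocovariance $\int\cos(l\lambda)I_{\sigma^\circ}$ is thus within $Cq^2/n$ of $\int\cos(l\lambda)P^2/\phi$. Also $E\langle\sigma^\circ,\sigma\rangle=\int P$, and $E\|\sigma\|^2\le\int\phi$ by Lemma A1(i). Hence

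$$E\|\sigma^\circ-\sigma\|^2\le\int(P-\phi)^2/\phi+Cq^2/n\le Cn^{-\alpha/3}.$$

The covariance of $\sigma^\circ$ has trace at most $Cn$ and operator norm at most $Cn^{1-\alpha}$. Apply (A1) to $\sigma^\circ-\sigma$, and to $\sigma^\circ$ with $A=T(1+\cos l\lambda)$. With high probability,

$$\|\sigma^\circ-\sigma\|+\max_{l\le q}\Big|\int\cos(l\lambda)(I_{\sigma^\circ}-\phi)\Big|\le CLn^{-\alpha/6}.\tag{A4}$$

In particular $\|\sigma^\circ\|\le C$.

By (A1) and a union bound, with high probability the projection of $\zeta_0$ on the sum of any two regression spaces has squared norm at most $C\{q+\log(nN)\}/(n\eta)$. The space belonging to $\mu^*$ contains $T(P)(x+z_0-\mu^*)$, which is within $e^Mr^{1/2}$ of $\sigma^\circ$. Thus (A3) and (A4) give

$$\|\hat\sigma-\sigma^\circ\|\le C\gamma,\qquad\gamma=r^{1/2}+\Lambda n^{-\alpha/6}.$$

Under (6), $\gamma$ is smaller than any prescribed negative power of $\Lambda$, provided that $C_0$ is large.

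It follows that the criterion in Step 2 is at most $C\gamma$ at $f$. The same holds at $f^\circ$, since $\int|1/(f^\circ+\eta)-\phi|\le Cm^{-\beta}\le C\gamma$. Put $\phi_0=1/(f_0+\eta)$. The Fourier coefficients of $\phi_0-\phi$ are then bounded by $C\gamma$ for $|l|\le q$, and by $C/|l|$ for all $l$. Consequently $\int(\phi_0-\phi)^2\le C(\gamma+1/q)\le C\gamma$.

Let $u=\log(f_0/f)$ and $h=\gamma^{1/5}$. Since $f,f_0\ge e^{-M}$, we have $|u|\le C|\log(\phi_0/\phi)|$. For $|\lambda|\ge h$, both $\phi$ and $\phi_0$ exceed $ch$. Hence

$$\int_{|\lambda|\ge h}u^2\le C\gamma/h^2=Ch^3.$$

Each of $[h,2h]$ and $[3h,4h]$ therefore contains a point at which $|u|\le Ch$. The values of $\log w$ at these two points differ by at least $c$, and $u-(\tilde\alpha-\alpha)\log w$ is Lipschitz with constant $2M$. Thus $|\tilde\alpha-\alpha|\le Ch$. Finally, splitting at $|\lambda|=h$ gives $D(f_0)\le Ch^\alpha\log^2(1/h)+Ch^2$. Both assertions follow when $C_0$ is large. □

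Proposition 2 requires a deterministic lemma and a probabilistic one. Write $F_i=\int_{B_i}f$. For $i\ge1$, $F_i$ lies between two constant multiples of $m^{-1}(i/m)^{\alpha-1}$, and $F_0\le CF_1$.

**Lemma A2.** *Let $f,f'\in\mathcal F$ and $u=\log(f'/f)$. Suppose that, for $i=1,\ldots,m-1$, there are positive $\lambda_i\in B_i$ and numbers $y_i\ge0$ with $|u(\lambda_i)|\le t'+y_i$. If $t'\ge m^{-\beta}$ and $\sum F_iy_i\le W\le1$, then*

$$D(f')\le CL^2(t'^2+W^\kappa).$$

*Proof.* Let $k$ be an integer with $1\le k\le m/(2p+4)$, put $h=\pi k/m$, and fix $\lambda\in[1/n,\pi]$. Choose an interval $U\subset[h,\pi]$ made up of $(2p+3)k$ consecutive bands, which contains $\lambda$ if $\lambda\ge h$ and starts at $h$ otherwise. We claim that

$$|u(\lambda)|\le CLV,\qquad V=h^\beta+t'+k^{-1}\sum\nolimits_Uy_i,\tag{A5}$$

where the sum runs over the bands of $U$.

Divide $U$ into $2p+3$ blocks of $k$ bands. In each odd-numbered block take the $\lambda_i$ with the smallest $y_i$. This gives $p+2$ nodes, at least $h$ apart, at which $|u|\le V$. Put $\Delta=\alpha'-\alpha$. The function $\log\{w(\nu)/\nu\}$ is smooth on $[0,\pi]$. By Taylor's theorem there is therefore a function $G(\nu)$, equal to $\Delta\log\nu$ plus a polynomial of degree at most $p$, such that $|u-G|\le Ch^\beta$ on $U$. If $U$ starts at $h$, this bound also holds on $(0,h]$.

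The divided difference of $G$ at the nodes is at most $CVh^{-p-1}$ in modulus. It equals $\pm\Delta/\{(p+1)\nu^{p+1}\}$ for some $\nu\in U$. The endpoints of $U$ have ratio at most $2p+4$, so $|G^{(p+1)}|\le CVh^{-p-1}$ throughout $U$. Lagrange interpolation at $p+1$ of the nodes now gives $|G|\le CV$ on $U$. This proves (A5) when $\lambda\ge h$.

If $U$ starts at $h$, the divided difference also gives $|\Delta|\le CV$. The polynomial $G(\nu)-\Delta\log(\nu/h)$ is then bounded by $CV$ on $U$, and hence by $CV$ on $[0,h]$. Since $\log(h/\lambda)\le CL$, this completes the proof of (A5).

Taking $k=1$ gives $|u(\lambda)|\le CL(t'+Y_i)$ for $\lambda\in B_i$, where $Y_i=\sum_{|l-i|\le2p+3}y_l$. Next take $k=\max\{1,\lfloor mW^{1/(\beta+1)}/(2p+4)\rfloor\}$. Since $F_i\ge c/m$, we have $\sum y_i\le CmW$, and (A5) gives $|u(\lambda)|\le CL\{t'+W^{\beta/(\beta+1)}\}$. Using the smaller of the two bounds,

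$$u(\lambda)^2\le CL^2\{t'^2+Y_iW^{\beta/(\beta+1)}\}.$$

Integrate against $f$ and use $\sum_{i\ge0}F_iY_i\le CW$. □

**Lemma A3.** *Fix a level $j$ with $j^*-2\le j\le j^*$. Put $v=T(\tau_j)^{-1}z_j$, $\zeta=\varepsilon-T(f)v$ and $A_i=T(1_{B_i})$. With high probability, the following inequalities hold for all fits $\mu,\mu'$ of levels at least $j$, all $f'\in\mathcal F_n$ with $|\alpha'-\alpha|\le3/L$, and all $i\ge1$:*

$$\langle\zeta,\mu-\mu'\rangle^2\le C\Lambda n^{-\alpha}\|\mu-\mu'\|^2,\tag{A6}$$

$$\|b\|^2\le C\Lambda\{D(f')+n^{-\alpha}\},\tag{A7}$$

$$\Big|\int_{B_i}(I_{x'-\mu}-I_{x-x'})-F_i\Big|\le C\Lambda m^{-\beta}F_i+C\langle e,A_ie\rangle+C\langle b,A_ib\rangle.\tag{A8}$$

*Here $x'$ and $b$ are as in (3), and $e=\mu-g$.*

*Proof.* Write $\tau_j=\eta w^{a-1}$, where $\alpha\le a\le\alpha+3/L$. We repeatedly use the fact that changing an exponent by $O(1/L)$ changes a power of $n$, or of a frequency exceeding $1/n$, by a bounded factor.

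The vector $\zeta$ is independent of the collection of fits of levels at least $j$. Its covariance $\Gamma$ is the sum of those of $\varepsilon$ and $T(f)v$. Lemma A1(i) gives $\Gamma\le T(f+f^2/\tau_j)\le C\eta^{-1}T(w^{2\alpha-a-1})$. By parts (iii) and (iv) of that lemma,

$$\Gamma\le C\eta^{-1}n^{1-\alpha}I,\qquad A_i\Gamma A_i\le C\eta^{-1}mF_iA_i,\qquad A_iT(f)A_i\le CmF_iA_i.\tag{A9}$$

There are at most $N(L+1)$ fits. Conditioning on them and taking a union bound proves (A6).

For (A7), Lemma A1(i) gives $EI_v\le\eta^{-1}\Phi_n*w^{1-a}$. Since $w(\lambda+u)^{1-a}\le|\lambda|^{1-a}+|u|^{1-a}$ and $\int|u|^{1-a}\Phi_n(u)\le Cn^{a-1}$, we have $EI_v(\lambda)\le C\eta^{-1}(|\lambda|+1/n)^{1-\alpha}$. Apply (A1) to $\|v\|^2$, and to $I_v$ on a grid of spacing $n^{-4}$. The derivative of $I_v$ is bounded by $n^2\|v\|^2$, so with high probability

$$I_v(\lambda)\le C\Lambda(|\lambda|+1/n)^{1-\alpha}\quad(|\lambda|\le\pi).$$

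Split $f-f'$ at $|\lambda|=1/n$. On the outer part $|\log(f'/f)|\le C$, so $(f-f')^2I_v\le C\Lambda f\log^2(f'/f)$. By the first bound of Lemma A1(ii), this part contributes at most $C\Lambda D(f')$ to $\|b\|^2$. On the inner part, $|f-f'|$ has integral at most $Cn^{-\alpha}$. By the second bound, it contributes at most $Cn\cdot n^{-2\alpha}\cdot\Lambda n^{\alpha-1}=C\Lambda n^{-\alpha}$. This proves (A7).

For (A8), use (5) with $A=A_i$. We first note that

$$\Big|\int_{B_i}f(\cdot+u)-F_i\Big|\le Cm|u|F_i\quad(|u|\le\pi).$$

If $|u|\le\pi i/(2m)$, this holds because $f\le CmF_i$ on both the band and its translate. Otherwise, both integrals are at most $Cm^{-\alpha}\le CiF_i\le Cm|u|F_i$. As $\int|u|\Phi_n(u)\le CL/n$, the mean of $\langle\varepsilon,A_i\varepsilon\rangle$ is within $CmLF_i/n$ of $F_i$. By (A1), (A9) and $m/n\le m^{-2\beta}$, with high probability

$$|\langle\varepsilon,A_i\varepsilon\rangle-F_i|\le CLm^{-\beta}F_i\le F_i\quad(i\ge1).$$

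The next three terms of (5) are centred normal conditionally on $\varepsilon$, on $v$ and on the fits, respectively. Their conditional variances are bounded through (A9). Union bounds over the bands, the at most $e^{Cm}$ densities and the fits give, with high probability,

$$\begin{aligned}\langle T(f)v,A_i\varepsilon\rangle^2&\le C\Lambda(m/n)F_i\langle\varepsilon,A_i\varepsilon\rangle,\\ \langle b,A_i\varepsilon\rangle^2&\le C(m^2/n)F_i\langle b,A_ib\rangle,\\ \langle\zeta,A_ie\rangle^2&\le C\Lambda(m/n)F_i\langle e,A_ie\rangle.\end{aligned}$$

The first inner product is therefore at most $C\Lambda m^{-\beta}F_i$ in modulus. Since $\beta\ge1$, we have $m^2/n\le m^{-\beta}$, so the second is at most $\langle b,A_ib\rangle+Cm^{-\beta}F_i$. The third is at most $\langle e,A_ie\rangle+C\Lambda m^{-\beta}F_i$. Finally, $2|\langle b,A_ie\rangle|\le\langle b,A_ib\rangle+\langle e,A_ie\rangle$. □

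*Proof of Proposition* 2. Assume (6). Work on the event of Proposition 1 and on the events of Lemma A3 for its at most three values of $j$. Then $j^*-2\le\hat\jmath\le j^*$, both $\mu^*$ and $f^\circ$ are retained, and every retained density has $|\alpha'-\alpha|\le3/L$. The bounds of Lemma A3 are simultaneous, so they apply to the data-dependent choices $j=\hat\jmath$, $f'=f_s$ and $\mu=\mu_s$.

By (A3) with $\xi=\zeta+b$, together with (A6) and (A7),

$$\|e\|^2+\|b\|^2\le CW_s,\qquad W_s=r+\Lambda\{D(f_s)+n^{-\alpha}\}.$$

Put $t_i=t\int_{B_i}f_0$, which lies between two constant multiples of $\Lambda^2m^{-\beta}F_i$. We have $|\int_{B_i}f^\circ-F_i|\le CLm^{-\beta}F_i$. For $n\ge n_0$, $t_i$ exceeds the sum of this bound and the first term on the right of (A8). Because $\sum A_i\le I$, the criterion in Step 5 is at most $CW_s$ at both $f$ and $f^\circ$. It is therefore at most $CW_s$ at $f_{s+1}$, and

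$$\sum_{i\ge1}\Big(\Big|\int_{B_i}f_{s+1}-F_i\Big|-2t_i\Big)_+\le CW_s.$$

Let $u=\log(f_{s+1}/f)$. By the mean value theorem, $\int_{B_i}f_{s+1}=F_ie^{u(\lambda_i)}$ for some positive $\lambda_i\in B_i$. Since $|u(\lambda_i)|\le C$, it follows that $|u(\lambda_i)|\le Ct+y_i$, where $y_i\ge0$ and $\sum F_iy_i\le CW_s$. If $D(f_s)\le\Lambda^{-9}$, then $CW_s\le1$ by (6). Lemma A2 gives $D(f_{s+1})\le CL^2(t^2+W_s^\kappa)$. The result follows because $L\le\Lambda$ and $1<\kappa<2$. □

*Proof of Theorem* 1. Work on the same events. Since $\kappa\ge\frac32$, the inequality $D(f_s)\le\Lambda^{-9}$ implies $C\Lambda^4D(f_s)^\kappa\le\frac12D(f_s)$ for $n\ge n_0$. By (6), $C\Lambda^6\Omega\le\frac12\Lambda^{-9}$. Induction from Proposition 1 shows that $D(f_s)\le\Lambda^{-9}$ for all $s$, and that

$$D(f_S)\le2C\Lambda^6\Omega+2^{-S}.$$

Here $2^{-S}\le1/n\le\Omega$. Put $\xi=x^{(S)}-g=\zeta+b$. By (A6) and (A7), every retained fit satisfies

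$$\langle\xi,\mu-\mu^*\rangle\le\rho\|\mu-\mu^*\|,\qquad\rho^2=C\Lambda^7\Omega.$$

The bound for $\hat\mu$ now follows from (A3).

For $\hat g$ we use the standard argument for $Q$-aggregation. On the segment from $\hat\omega$ to the point mass at $\mu^*$, the function $\Psi$ is quadratic, with leading coefficient $\|\hat g-\mu^*\|^2$ and nonnegative initial derivative. Therefore

$$2\|x^{(S)}-\mu^*\|^2\ge\Psi(\hat\omega)+\|\hat g-\mu^*\|^2=2\|x^{(S)}-\hat g\|^2+\sum\hat\omega_\mu\|\mu-\mu^*\|^2.$$

Substituting $x^{(S)}=g+\xi$ gives

$$\|\hat g-g\|^2\le r+\sum\hat\omega_\mu\big(2\rho\|\mu-\mu^*\|-\tfrac12\|\mu-\mu^*\|^2\big)\le r+2\rho^2.\qquad\square$$

*Proof of Theorem* 2. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a small constant $c_1$, put

$$h=c_1R^{1/(\beta+1)},\qquad f=w^{\alpha-1},\qquad f'=f\exp\big[c_1h^\beta\chi\{(|\lambda|-\pi/2)/h\}\big],\qquad\phi=f'-f.$$

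Then $f,f'\in\mathcal F$, $0\le\phi\le Ch^\beta$, $\int\phi\le Ch^{\beta+1}$ and $nh\ge c_1n^{1/2}$.

Consider two models. In the first, $g=0$ and the error spectrum is $f'$. In the second, $g\sim N\{0,T(\phi)\}$ and the error spectrum is $f$. In both, $x\sim N\{0,T(f')\}$. Let $\delta_2(y)=Gy$ with $G=T(\phi)T(f')^{-1}$, so that $Gx$ is the posterior mean in the second model. Put $V=E\|Gx\|^2$.

To bound $V$ from below, take $B=\{\lambda:||\lambda|-\pi/2|\le h\}$ and $A=T(1_B)$. Lemma A1(iv) gives $E\|Ax\|^2\le Ch$. Since $\phi\ge ch^\beta$ on $B$ and $nh\ge1$,

$$E\langle Ax,Gx\rangle=n^{-1}{\rm tr}\{AT(\phi)\}=\int_B\Phi_n*\phi\ge ch^{\beta+1}.$$

The Cauchy–Schwarz inequality gives $V\ge ch^{2\beta+1}\ge cR^\kappa$.

Let $\Delta$ be the supremum in the theorem. Projection on a convex set containing $g$ cannot increase the loss, so we may assume that $\|\tilde g\|^2\le R$. The first model gives $\Delta\ge E\|\tilde g\|^2\ge0$. In the second, $\tau_{j^*}\le\eta f'$ implies

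$$E\|\tilde g-g\|^2-E\|G(x+z_{j^*})-g\|^2\ge E\|\tilde g-Gx\|^2-\eta V.$$

By (A1) with $a=nh$, ${\rm pr}(\|g\|^2>R)\le2e^{-nh}$ if $c_1$ is small. On that event $\|\tilde g-g\|^2\le4\|g\|^2$. The left side above is therefore at most $\Delta+Ce^{-nh/2}$. Adding the two bounds and using $\|\tilde g\|^2+\|\tilde g-Gx\|^2\ge\frac12\|Gx\|^2$, we obtain

$$2\Delta\ge V/4-Ce^{-nh/2}\ge cR^\kappa.$$

For the other term, the largest eigenvalue of $T(f)$ is at least $\int f\Phi_n\ge cn^{1-\alpha}$. Let $g'$ be a corresponding eigenvector with $\|g'\|^2=c_1n^{-\alpha}$, and put $\delta_3\equiv g'$. For small $c_1$, the laws $N\{0,T(f)\}$ and $N\{g',T(f)\}$ are within $\frac12$ in total variation. Any estimator thus has risk at least $cn^{-\alpha}$ at $0$ or at $g'$. At each of these trends, one estimator on the list has risk zero. □

*Proof of Corollary* 1. Put $R=\min_kR_k$ and $R_{jk}=E\|H_k(x+z_j)-g\|^2$. Then $R_k\le R_{jk}$ and $R_{j^*k}\le(1+e^M\eta)R_k$. For $j\le j^*+2$, Lemma A1(iii) gives $T(f+\tau_j)\le Cn^{1-\alpha}I$. By (A2) and (8), with high probability,

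$$\big|\|H_k(x+z_j)-g\|-R_{jk}^{1/2}\big|+\big|{\rm ASE}_k^{1/2}-R_k^{1/2}\big|\le C(Ln^{-\alpha})^{1/2}=o(R^{1/2})$$

for all such $j$ and all $k$. Hence $r\le\{1+o(1)\}R$, and ${\rm ASE}_k/R_k\to1$ uniformly in $k$. Since $\Lambda\le CL^2$, condition (8) implies both (6) and $\Lambda^7\Omega=o(R)$. By Proposition 1 the selected fit has level at most $j^*+2$. Theorem 1 now gives

$$R_{\hat k}^{1/2}\le\|\hat\mu-g\|+o(R^{1/2})\le\{1+o(1)\}R^{1/2}.$$

Both conclusions follow. □

*Proof of Theorem* 3. Choose $\beta\ge1$ with $2\beta/(2\beta+1)\ge1-\epsilon/2$. Then $\mathcal A$ is contained in the class $\mathcal F$ with this $\beta$ and some radius $M'$. Take $\eta=1/L$. We construct a list to which Theorem 1 can be applied.

Partition $\mathcal A$ according to $j(\alpha)$ and to the values of $\alpha$ and the first $CL$ coefficients $c_l$, rounded to multiples of $n^{-4}$. Choose one representative from each cell. There are at most $\exp(CL^2)$ cells, and the representative $f'$ of $f$ satisfies $\int|f-f'|\le n^{-3}$. Thus $T(f)-T(f')$ has operator norm at most $n^{-2}$, while $T(f)\ge e^{-M'}I$. The two error laws consequently have Kullback–Leibler divergence $O(n^{-3})$, and are within $1/n$ in total variation. As estimators may be confined to the unit ball, $R(\mathcal G_l,f')\le R(\mathcal G_l,f)+4/n$.

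Put $a=1+2e^{M'}\eta$. Shrinking the data by the factor $a^{-1/2}$ towards a centre of $\mathcal G_l$ keeps the trend in $\mathcal G_l$ and divides the error spectrum by $a$. Hence $R(\mathcal G_l,af')\le aR(\mathcal G_l,f')$. For each $l$ and each representative $f'$, choose an estimator $\delta$ whose maximum risk over $\mathcal G_l$, under the spectrum $af'$, is at most

$$R'=aR(\mathcal G_l,f')+1/n.$$

Write $\tau=\tau_{j(\alpha')}$ and $\phi=(a-1)f'-\tau$, so that $\phi\ge\eta f'\ge\eta(f'+\tau)/2$. Put on the list $N_0$ estimators $y\mapsto\delta(y+z')$, each with its own independent $z'\sim N\{0,T(\phi)\}$.

We show that one of these copies is accurate with high probability. The argument is a form of reverse hypercontractivity (Borell, 1982). Fix $g\in\mathcal G_l$, and suppose first that the error spectrum is $f'$. Put $\xi=\varepsilon+z_{j^*}$ and

$$P(y)={\rm pr}\{\|\delta(g+y+z')-g\|^2\le(1+\eta)R'\}.$$

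As $\xi+z'$ has spectrum $af'$, Markov's inequality gives $EP(\xi)\ge\eta/2$. Thus $\xi$ belongs to $U=\{y:P(y)\ge\eta/4\}$ with probability at least $\eta/4$. Apply (A2) to the distance from $\xi$ to $U$ in the metric defined by $T(f'+\tau)^{-1}$. This distance vanishes with probability at least $\eta/4$, so it is at most $CL^{1/2}$ with high probability. There is then a point $y\in U$ with

$$(\xi-y)^{\rm T}T(\phi)^{-1}(\xi-y)\le CL/\eta=CL^2.$$

The Cauchy–Schwarz inequality, applied to the likelihood ratio of $N\{y,T(\phi)\}$ to $N\{\xi,T(\phi)\}$, gives $P(y)^2\le P(\xi)\exp(CL^2)$. Hence $P(\xi)\ge\exp(-C_1L^2)$ for a constant $C_1$. With $N_0=\lceil L\exp(C_1L^2)\rceil$, the conditional probability that every copy has loss above $(1+\eta)R'$ is at most $1/n$.

By the total variation bound, the same conclusion holds with high probability under $f$. Writing $R=R(\mathcal G_l,f)\ge n^{\epsilon-1}$, we therefore have, with high probability,

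$$r\le(1+\eta)R'\le(1+C/L)R.$$

The complete list has $\log N\le CL^2$, so $\Lambda\le CL^3$. The assumed bounds on $R$ then imply (6) and $\Omega\le Cn^{-\epsilon/2}R$. Theorem 1 gives $\|\hat g-g\|^2\le(1+C/L)R$ with high probability. Let $\bar g$ be the projection of $\hat g$ on the unit ball. The exceptional event adds at most $C/n\le R/L$ to its risk. □
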